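# FLICKER: Rate–Interference Limits of Multi-Robot Beam Tracking with a Large One-Bit RIS in Slow Gauss–Markov Fading

Claude

*Autonomous unpublished manuscript*

## Abstract

A reconfigurable intelligent surface (RIS) steered by received signal strength (RSS) reports must keep learning for as long as its robots move, and must do so without disturbing their neighbors. We study how much rate it can sustain. The channels are independent Rayleigh Gauss–Markov processes with a common, known coherence time of $\tau$ slots. We fix the robots and their signal-to-noise ratios (SNRs) $\rho_k$, and let $\tau\to\infty$ with the surface size and the horizon growing faster than $\tau$.

We present FLICKER, a tracking rule for one-bit elements. It gives each served robot $k$ the rate $\log(\rho_k\gamma_k\tau)-o(1)$ and holds the average interference at each protected robot to $\theta+o(1)$ times that of an unconfigured surface, whenever

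$$\delta+2\sum_k\gamma_k\Big(1+\frac1{\rho_k\delta}\Big)\le1\quad\text{for some }0<\delta\le\theta .$$

We prove two matching converses. If some protected robot's SNR is at most that of every served robot, no one-bit policy does better, even with phase feedback. If $\theta\ge1/2$, no RSS-driven policy does better, even with arbitrary complex weights of the same total power. In the latter case, the 3.9 dB loss that one-bit quantization incurs under perfect channel knowledge disappears.

**Keywords:** reconfigurable intelligent surfaces, bandit feedback, time-varying channels, interference constraints, phase quantization

## 1 Introduction

An RIS on a factory ceiling can carry a signal from an access point (AP) around obstacles to mobile robots. The surface has no receivers, so its controller learns by trying configurations and collecting RSS reports. REMARKABLE, by Alemdar et al. [1], builds such a system with two-bit elements and treats it as an interference-constrained kernelized bandit. That work states regret and violation bounds of $\tilde O(B^{1/4}T^{3/4})$ for horizon $T$ and variation budget $B$. It leaves lower bounds and multiple robots open.

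Behind these problems lies a design question. Given how fast the channels change, what rates can be sustained, at what interference, and with what hardware? We address it for large surfaces in rich scattering.

### 1.1 Beam-Tracking Challenges

• **Problem 1** ***(persistent mobility)***: When robots keep moving, $B$ grows linearly in $T$, and so does the regret bound. What matters is then the steady-state rate, including its constant term.

• **Problem 2** ***(exploration and interference)***: Learning requires sending power in untested directions. That power is taken from the beams, and it cannot be steered away from a neighbor whose response to it is unknown.

• **Problem 3** ***(coarse hardware)***: With a known channel, one-bit and two-bit elements lose 3.9 dB and 0.9 dB against continuous phases [2]. These figures do not say what quantization costs when the channel is never fully learned.

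### 1.2 Proposed Approach

1) We let every element flip at random, with a mean $m_i\in[-1,1]$. The means form the beams, and the rounding noise, of variance $1-m_i^2$, does the exploring. Each mean is updated in proportion to its own rounding noise. It therefore slows down near $\pm1$ and stays feasible at no asymptotic cost.

2) To bound all other policies, we show that an RSS report on a strong link can be simulated from about one real linear measurement. We then show that what a Kalman filter learns in a slot is, on average, almost orthogonal to every robot's current channel estimate. Learning and beamforming must consequently share one unit of power.

### 1.3 Summary of Contributions

All results concern the Gauss–Markov model and the large-surface, slow-fading limit of Sec. 4.

(1) We give a closed-form rate–interference region for any fixed number of served and protected robots, and attain it with one-bit elements (Theorem 1(a)).

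(2) We prove that this region is exact for one-bit surfaces at every threshold, provided that some protected robot is no stronger than the weakest served robot (Theorem 1(b)).

(3) We prove that it is exact for every phase resolution, and even for ideal amplitude and phase control, when at most 3 dB of interference suppression is required (Theorem 1(c)). For deeper suppression, under the condition in (2), better hardware gains at most 3 dB (Theorem 1(d)).

## 2 Related Work

• **RIS & Feedback Beamforming:** Wu and Zhang [2] compute the quantization loss under perfect channel knowledge. RFocus [3] and Ren et al. [4] configure a surface for a static channel by correlating random configurations with RSS. Random-perturbation beamforming goes back at least to Banister and Zeidler [5] and Mudumbai et al. [6], and Kumar et al. [7] form nulls from feedback. These works analyze particular algorithms.

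In block fading, Hassibi and Hochwald [8] and Santipach and Honig [9] optimize training-based schemes. The factor $(1-\delta)\rho\delta/(1+\rho\delta)$ below is familiar from pilot–data power splits of this kind. Chen [10] shows that coherence length limits the beamforming gain available from feedback. We know of no earlier sharp limit over all adaptive policies for continuously fading channels with RSS reports and interference constraints.

• **Beam Selection with Bandits:** Deng et al. [11] introduced the constrained formulation used in [1]. Cai and Scarlett [12] and Iwazaki and Takeno [13] study worst-case regret rates for non-stationary kernelized bandits. For a fixed parameter, Lattimore and Hao [14] treat bandit phase retrieval, and Singhvi et al. [15] obtain exact asymptotic Bayes regret for Gaussian bandits. Our converses concern a stochastic channel and are not worst-case regret bounds.

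• **Rank-Based Search:** Our update adapts population-based incremental learning [16] and its rank-weighted form [17]. The normal-score weights are those of Arnold [18]. We add shrinkage matched to the channel and signed weights for the robots, and prove that the result meets a converse.

## 3 Motivation for Designing FLICKER

• **Setup:** Suppose that, as in [1], beams are chosen from a fixed codebook. Let it contain $N$ unit vectors, and let the channel be $h\sim\mathcal{CN}(0,I)$. Logarithms are natural.

• **Observation:** Each $|w^{\mathsf H}h|^2$ is a unit-mean exponential variable. Even a selector with zero regret therefore has mean gain

$$\mathbb E\max_w|w^{\mathsf H}h|^2\le\int_0^\infty\min\{1,Ne^{-u}\}\,du=1+\log N .$$

We will see that a gain proportional to the coherence time is attainable. In rich scattering, a fixed codebook would need exponentially many beams to match it, so we adapt the elements directly.

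## 4 FLICKER Model

### 4.1 System Model

A single-antenna AP reaches $K$ robots through an $n$-element RIS, with no direct path. The robots form a nonempty *served* set $\mathcal S$ and a disjoint *protected* set $\mathcal P$. Served robots use the same configuration simultaneously, as in multicast or on separate sub-bands. The cascaded channel of robot $k$ follows

$$h_{k,t+1}=a\,h_{k,t}+\tau^{-1/2}\xi_{k,t},\qquad a=\sqrt{1-1/\tau},\tag{1}$$

where all $h_{k,1}$ and $\xi_{k,t}$ are independent $\mathcal{CN}(0,I_n)$. This is a many-path idealization of the Doppler model in [1, Eq. (9)], with a Lorentzian Doppler spectrum and uncorrelated elements.

In slot $t$, a possibly randomized policy chooses $w_t$ from the past reports. Every robot then reports the magnitude $y_{k,t}=|Y_{k,t}|$ of

$$Y_{k,t}=\sqrt{\rho_k}\,w_t^{\mathsf H}h_{k,t}+z_{k,t},\tag{2}$$

where the $z_{k,t}$ are independent $\mathcal{CN}(0,1)$.

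A *one-bit* surface has $w_t\in\{\pm n^{-1/2}\}^n$. An *ideal* array may use any $w_t\in\mathbb C^n$ with $\|w_t\|\le1$, which covers every phase resolution. With this normalization, $\rho_k>0$ is the mean SNR under an unconfigured surface.

### 4.2 Problem Formulation

Write $\overline{\mathbb E}X=T^{-1}\sum_{t\le T}\mathbb EX_t$. The rate of a served robot and the normalized interference at a protected robot are

$$R_k=\overline{\mathbb E}\log\big(1+\rho_k|w^{\mathsf H}h_k|^2\big),\qquad I_k=\overline{\mathbb E}\,|w^{\mathsf H}h_k|^2 .\tag{3}$$

Fix $\mathcal S$, $\mathcal P$, the $\rho_k$, and a threshold $\theta>0$, taking $\theta=1$ if $\mathcal P$ is empty. All limits are along an arbitrary fixed sequence with

$$\tau\to\infty,\qquad n/\tau\to\infty,\qquad T/\tau\to\infty .$$

A vector $\gamma\in(0,\infty)^{\mathcal S}$ is *achievable* if some sequence of policies, which may know the model parameters, satisfies

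$$R_k\ge\log(\rho_k\gamma_k\tau)-o(1)\ \ (k\in\mathcal S),\qquad I_k\le\theta+o(1)\ \ (k\in\mathcal P).\tag{4}$$

Let $\mathcal A_{\rm bit}(\theta)\subseteq\mathcal A_{\rm ideal}(\theta)$ be the achievable sets for the two kinds of hardware. Put $\phi_k(v)=\rho_kv/(1+\rho_kv)$ and

$$\mathcal G(\theta)=\Big\{\gamma\in(0,\infty)^{\mathcal S}:\ \delta+\sum_{k\in\mathcal S}\frac{2\gamma_k}{\phi_k(\delta)}\le1\text{ for some }0<\delta\le\theta\Big\}.\tag{5}$$

Here $\delta$ represents the power spent on exploration, and $2\gamma_k/\phi_k(\delta)$ the power in the beam of robot $k$.

## 5 Adaptive Beam Tracking with FLICKER

### 5.1 Algorithm

FLICKER works in batches of $W$ slots. Let $e_1<\dots<e_W$ be the expected order statistics of $W$ independent standard normal variables, and let $\omega^2=\sum_re_r^2$. The *score* of the $r$-th smallest of $W$ numbers is $e_r/\omega$. Scores have sum zero and sum of squares one. Hoeffding's theorem on expected order statistics [19] gives $\omega^2/W\to1$ as $W\to\infty$.

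> **Algorithm 1** FLICKER
>
> **Input:** $\delta\in(0,1)$; integers $W\ge2$ and $L\ge1$; a unit vector $c\in\mathbb R^K$ that is positive on $\mathcal S$ and negative on $\mathcal P$.
>
> **Initialization:** $\beta=a^W$, $\epsilon=1-\beta^2$, $\eta=\sqrt{\epsilon(1-\delta)/\delta}$, $J=\lceil L/\epsilon\rceil$, $M=\lceil\tau^{1/4}\rceil$.
>
> Repeat the following *epoch* until slot $T$. Playing $x\in\{\pm1\}^n$ means setting $w=x/\sqrt n$.
>
> 1. Play $M$ independent uniform sign vectors. Let $x^*$ be the one maximizing $\min_{k\in\mathcal S}y_{k,t}$, and set $m=\sqrt{1-\delta}\,x^*$.
> 2. For batches $b=0,\dots,J-1$:
>    - Play $x_1,\dots,x_W$, whose entries are independent signs with $\mathbb Ex_{j,i}=m_i$.
>    - Let $d_{k,j}$ be the score of robot $k$'s $j$-th report within the batch, and set $d_j=\sum_kc_kd_{k,j}$.
>    - Set $u_{j,i}=(x_{j,i}-m_i)\,\mathbf 1\{|m_i|\le1-2\eta\sqrt{WK}\}$ and update
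>
> $$m\leftarrow\beta m+\eta\sum_{j=1}^Wd_ju_j .\tag{6}$$

Since $|\sum_jd_ju_{j,i}|\le2\sqrt{WK}$, the vector $m$ stays in $[-1,1]^n$. The amortized cost is $O(n+K\log W)$ operations per slot.

### 5.2 Performance Guarantees

Let $\rho_{\min}=\min_{k\in\mathcal S}\rho_k$. Two of our converses use the following condition.

**(A)** Some protected robot, labeled $0$, has $\rho_0\le\rho_{\min}$.

**Theorem 1.** *In the model and limit of Sec. 4:*

*(a) For every $\theta>0$, Algorithm 1 with suitable inputs achieves every $\gamma\in\mathcal G(\theta)$.*

*(b) Under (A), $\mathcal A_{\rm bit}(\theta)=\mathcal G(\theta)$ for every $\theta>0$. This remains true if the robots report the complex samples $Y_{k,t}$.*

*(c) For $\theta\ge1/2$ and arbitrary SNRs,*

$$\mathcal A_{\rm bit}(\theta)=\mathcal A_{\rm ideal}(\theta)=\Big\{\gamma\in(0,\infty)^{\mathcal S}:\ \sum_k\gamma_k+\Big(2\sum_k\frac{\gamma_k}{\rho_k}\Big)^{1/2}\le\frac12\Big\}.$$

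*(d) Under (A), $\mathcal A_{\rm ideal}(\theta)\subseteq C\,\mathcal G(\theta)$ for every $\theta>0$, where $C=\min\{2,\ 1+2\rho_0(\theta+1/\rho_{\min})\}$.*

For one served robot with SNR $\rho$, the largest element of $\mathcal G(\theta)$ is

$$\gamma^*=\frac{(1-\delta)\rho\delta}{2(1+\rho\delta)},\qquad\delta=\min\Big\{\theta,\ \frac1{1+\sqrt{1+\rho}}\Big\}.$$

Without protected robots, the optimal rate at every phase resolution is thus

$$\log\Big(\tfrac12\big(\sqrt{1+\rho}-1\big)^2\tau\Big)+o(1).$$

Suppressing interference down to $1/(1+\sqrt{1+\rho})$ costs none of this rate. Under (A), any further suppression by a one-bit surface does cost rate.

We prove (a) in Sec. 6 and the remaining parts in Sec. 7.

## 6 Performance Analysis of FLICKER

Fix $\delta,c,W,L$. Implied constants may depend on them and on the fixed model parameters. We have $\epsilon\sim W/\tau$, $\eta=\Theta(\tau^{-1/2})$ and $J=\Theta(\tau)$. Epochs are identically distributed, so we study one.

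The *state* of batch $b$ consists of $m$ and the channels $h_k$ in the batch's first slot. Let $\mathcal F_b$ be generated by this state and everything before it. Define

$$A_k=\frac{m^{\mathsf T}h_k}{\sqrt n},\qquad\sigma_k=\frac{A_k}{|A_k|},\qquad\Delta=1-\frac{\|m\|^2}n,$$

with $\sigma_k=1$ if $A_k=0$. We add the subscript $b$ when needed.

### 6.1 Typical States

Let $H_i\in\mathbb R^{2K}$ collect the real and imaginary parts of the $i$-th entries of all channels. Call a state *typical* if $\max_i\|H_i\|\le\log n$, if $\|h_k\|^2\le2n$ and $|A_k|\le\tau^{2/3}$ for all $k$, and if

$$\Big\|\frac1n\sum_i(1-m_i^2)H_iH_i^{\mathsf T}-\frac\Delta2I\Big\|\le(\tau/n)^{1/3}.\tag{7}$$

**Lemma 1.** *With probability $1-O(\tau^{-3})$, all states of the epoch are typical. Moreover, $\mathbb E|w_t^{\mathsf H}h_{k,t}|^4=O(\tau^2)$ in every slot.*

*Proof.* Generate all random signs from uniform seeds that are independent of the channels, and condition on the seeds. The run is then determined by the choice in step 1 and by the rankings. Hence, at each time, $m$ and $w_t$ lie in fixed lists of size at most $M(W!)^{KJ}=e^{O(\tau)}$.

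For a fixed $m$, Bernstein's inequality bounds the probability that (7) fails by $O(1)\exp(-\Omega(\tau(n/\tau)^{1/3}))$. Also, $\Pr(|A_k|>\tau^{2/3})\le\exp(-\tau^{4/3})$. Both bounds survive a union bound over the lists and batches. The other two conditions do not involve $m$ and follow from Gaussian tail bounds.

Finally, $|w_t^{\mathsf H}h_{k,t}|^2$ is at most the maximum of $e^{O(\tau)}$ unit-mean exponential variables, which gives the moment bound. ∎

### 6.2 The Effect of One Batch

Let $U_j\sim\mathcal{CN}(0,\Delta)$ and $z_j\sim\mathcal{CN}(0,1)$, $j\le W$, be independent. For $s\in[0,\infty)$, put

$$V_j=|\sqrt{\rho_k}(s+U_j)+z_j|-\sqrt{\rho_k}\,s .$$

For $s=\infty$, use the limit $V_j=\operatorname{Re}(\sqrt{\rho_k}U_j+z_j)$. Define

$$\psi_k(s,\Delta)=\mathbb E\sum_j\operatorname{score}(V_j)\operatorname{Re}U_j .$$

**Lemma 2.** *The function $\psi_k$ is continuous on $[0,\infty]\times[0,1]$ and positive when $s,\Delta>0$. Moreover, $\psi_k(\infty,\Delta)=\omega\sqrt{\Delta\phi_k(\Delta)/2}$.*

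*Proof.* Write $U_j$ as $\sqrt\Delta$ times a standard variable. The $V_j$ are continuous in $(s,\Delta)$ and, at each $(s,\Delta)$, almost surely distinct. Dominated convergence gives continuity.

Let $0<s<\infty$, $\Delta>0$ and $Y=\sqrt{\rho_k}(s+U)+z$. Gaussian regression gives

$$\mathbb E[U\mid Y]=\frac{\sqrt{\rho_k}\Delta}{1+\rho_k\Delta}\,(Y-\sqrt{\rho_k}\,s).$$

Given $|Y|=y$, the phase $\Theta$ of $Y$ has density proportional to $\exp(2\sqrt{\rho_k}\,sy\cos\Theta/(1+\rho_k\Delta))$. Thus $\mathbb E[\cos\Theta\mid y]$ is positive and increasing in $y$, and $\mathbb E[\operatorname{Re}U\mid y]$ is strictly increasing. Scores increase with rank and sum to zero, so Chebyshev's sum inequality gives $\psi_k>0$.

For $s=\infty$, the same coefficient regresses $\operatorname{Re}U_j$ on $V_j$, and $\mathbb E\sum_j\operatorname{score}(V_j)V_j=\omega\sqrt{(1+\rho_k\Delta)/2}$. Multiplying the two gives the formula. ∎

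**Lemma 3.** *From a typical state, the next state satisfies*

$$A_k'=\beta^2A_k+\eta D_k,\qquad\Delta'-\delta=(1-\epsilon/\delta)(\Delta-\delta)+\epsilon D_*,\tag{8}$$

*where, conditionally on $\mathcal F_b$ and uniformly over typical states, every fixed moment of $|D_k|$ and $|D_*|$ is $O(1)$, and*

$$\mathbb E[\bar\sigma_kD_k]=c_k\psi_k(|A_k|,\Delta)+o(1),\qquad\mathbb ED_*=o(1).$$

*Proof.* Call an error *negligible* if each of its conditional absolute moments tends to zero uniformly. Put $U_{k,j}=(x_j-m)^{\mathsf T}h_k/\sqrt n$. By Hoeffding's inequality, its moments are bounded.

Coordinates removed by the indicator in $u_j$ have $1-m_i^2=O(\eta)$. Hence $U_{k,j}-u_j^{\mathsf T}h_k/\sqrt n$ has variance $O(\eta)$ and bounded higher moments, so it is negligible. Within a batch, the channel innovations have variance at most $\epsilon$ per entry and are independent of the $x_j$. Since $\epsilon|A_k|\to0$, the signal in the $j$-th slot is

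$$w_t^{\mathsf H}h_{k,t}=A_k+U_{k,j}+\text{negligible}.\tag{9}$$

Write the next channel as $\beta h_k+\xi$, with $\xi\sim\mathcal{CN}(0,\epsilon I)$. Expanding (6) gives

$$D_k=\sum_jd_jU_{k,j}+\frac{\beta m^{\mathsf T}\xi}{\eta\sqrt n}+\text{negligible}.$$

The middle term is a centered Gaussian with bounded variance.

Next, expand $\|m'\|^2/n$. In every fixed moment norm, $m^{\mathsf T}u_j/n=O(n^{-1/2})$, and we have $\eta n^{-1/2}=o(\epsilon)$. Also, $u_j^{\mathsf T}u_{j'}/n-\Delta\mathbf 1\{j=j'\}$ is negligible. Therefore

$$\Delta'=\Delta+\epsilon(1-\Delta)-\eta^2\Delta\|d\|^2+\epsilon\cdot\text{negligible}.$$

This is (8) with $D_*=\frac{1-\delta}\delta\Delta(1-\|d\|^2)+\text{negligible}$, and the moment bounds follow.

To find the means, take any sequence of typical states with $\tau\to\infty$. Pass to a subsequence along which $\Delta$, all $\sigma_k$, and all $|A_k|\in[0,\infty]$ converge. By (7), the bound on $H_i$, and Lindeberg's theorem, the $U_{k,j}$ converge jointly to independent $\mathcal{CN}(0,\lim\Delta)$ variables.

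By (9), the quantities $y_{k,t}-\sqrt{\rho_k}|A_k|$ converge jointly with them to the variables $V_j$ built from $\bar\sigma_kU_{k,j}$ and $\bar\sigma_kz_{k,t}$. The limits have no ties, so the scores converge too. The moment bounds give convergence of expectations.

In the limit, different robots are independent and each score has mean zero. Hence $\mathbb E\|d\|^2\to\sum_kc_k^2=1$, and only robot $k$'s own scores contribute to $\mathbb E[\bar\sigma_kD_k]$. Their imaginary contribution vanishes by conjugation symmetry, and their real contribution is $c_k\psi_k$. The sequence was arbitrary and $\psi_k$ is continuous, so the convergence is uniform. ∎

### 6.3 Acquisition

**Lemma 4.** *With probability $1-\tau^{-\Omega(1)}$, every served robot has $|A_{k,0}|=\Omega(\sqrt{\log\tau})$. For a protected robot, $A_{k,0}\sim\mathcal{CN}(0,1-\delta)$.*

*Proof.* The second claim holds because $x^*$ is independent of the protected channels.

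Given the $M$ sign vectors, the signals $G_{k,t}=w_t^{\mathsf H}h_{k,t}$, $t\le M$, are Gaussian with covariance $I+E$, where $\mathbb E\|E\|_F^2\le M^2/n$. By Pinsker's inequality, their total variation distance from independent standard variables is $O(\|E\|_F)$. We may therefore treat them as independent, at a cost of $O(\tau^{-1/4})$ in probability.

The variables $\min_{k\in\mathcal S}y_{k,t}^2$ are then independent exponentials with a fixed mean. Their maximum is $\Omega(\log\tau)$, except with probability $\tau^{-\Omega(1)}$. Given all complex samples, $G_{k,t}$ is Gaussian with mean $\sqrt{\rho_k}Y_{k,t}/(1+\rho_k)$ and variance at most one. So the selected signals have magnitude $\Omega(\sqrt{\log\tau})$, except with probability $\tau^{-\Omega(1)}$.

Finally, each $w_t^{\mathsf H}(h_{k,M+1}-h_{k,t})$ is a centered Gaussian with variance at most $2M/\tau$. By a union bound, all of them have magnitude at most one with the required probability. ∎

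### 6.4 Rate and Interference

**Proposition 1.** *Let $\Gamma_k=\frac{\omega^2}{2W}c_k^2(1-\delta)\phi_k(\delta)$. Algorithm 1 satisfies*

$$R_k\ge\log(\rho_k\Gamma_k\tau)-\frac{\pi^2}{3L}-o(1)\ \ (k\in\mathcal S),\qquad I_k\le\delta+o(1)\ \ (k\in\mathcal P).$$

*Proof.* Let $N_b$ be $D_*$ or one of the $\bar\sigma_kD_k$, minus its conditional mean, and set it to zero in atypical states. Apply Burkholder's inequality with the 40th moment, then Markov's inequality and a union bound over intervals. With probability $1-O(\tau^{-3})$, all these sequences satisfy

$$\Big|\sum_{b_1\le b<b_2}N_b\Big|\le\tau^{1/8}\sqrt{b_2-b_1}\le\tau^{-1/8}(b_2-b_1)+\tau^{3/8}\tag{10}$$

for all $0\le b_1<b_2\le J$. For $0<\lambda<1$, the weights $(\lambda^{b-1-i})_{i<b}$ are a convex combination of indicators of intervals. Thus (10) implies

$$\Big|\sum_{i<b}\lambda^{b-1-i}N_i\Big|\le\tau^{-1/8}\,\frac{1-\lambda^b}{1-\lambda}+\tau^{3/8}.\tag{11}$$

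The pathwise bounds below hold on the event that (10) holds and all states are typical. Since $\Delta_0=\delta$, (8) and (11) give $\max_b|\Delta_b-\delta|=o(1)$.

*Served robots.* Assume also the event in Lemma 4. By (8), $|A_k'|\ge\beta^2|A_k|+\eta\operatorname{Re}(\bar\sigma_kD_k)$. Suppose that $|A_{k,i}|\ge(\log\tau)^{1/4}$ for all $i<b$. Lemmas 2 and 3 and (11) then give

$$|A_{k,b}|\ge\beta^{2b}|A_{k,0}|+(1-\beta^{2b})\frac\eta\epsilon\big(c_k\psi_k(\infty,\delta)-o(1)\big)-o(1).$$

The first term is $\Omega(\sqrt{\log\tau})$ for $b\le J$, so the supposition holds throughout by induction. Since $(\eta c_k\psi_k(\infty,\delta)/\epsilon)^2\sim\Gamma_k\tau$, we obtain

$$|A_{k,b}|\ge(1-o(1))(1-e^{-\epsilon b})\sqrt{\Gamma_k\tau}.$$

For $b\ge\tau^{3/4}$, this is $\Omega(\tau^{1/4})$. By (9), the signal is within $\tau^{1/8}$ of $A_{k,b}$, except with probability $O(\tau^{-1/4})$. Rates are nonnegative, and all exceptional probabilities are $o(1/\log\tau)$. Hence each slot of such a batch has expected rate at least

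$$\log(\rho_k\Gamma_k\tau)+2\log(1-e^{-\epsilon b})-o(1).$$

We have $-\sum_{b\ge1}\log(1-e^{-\epsilon b})\le\pi^2/(6\epsilon)$, and the earlier slots lose $O(\tau^{3/4}\log\tau)$ in total. Each epoch, complete or not, therefore loses at most $W\pi^2/(3\epsilon)+o(\tau)$ against the rate $\log(\rho_k\Gamma_k\tau)$. There are at most $1+T/(JW)$ epochs, which proves the rate bound.

*Protected robots.* Fix $s_0\in(0,1)$. With probability $1-O(\tau^{-3})$, we have $|A_{k,0}|\le\log\tau$. When $|A_k|\ge s_0$,

$$|A_k'|\le\beta^2|A_k|+\eta\operatorname{Re}(\bar\sigma_kD_k)+\frac{\eta^2|D_k|^2}{2\beta^2s_0}.$$

By (10), $|D_k|=O(\tau^{1/8})$, so the last term is $o(\eta)$. Now $c_k<0$, and $\psi_k$ has a positive minimum on $[s_0,\infty]\times[\delta/2,1]$. Hence there is a constant $c'>0$ such that

$$|A_{k,b_2}|\le|A_{k,b_1}|-c'\eta(b_2-b_1)+o(1)$$

whenever $|A_{k,b}|\ge s_0$ for all $b_1\le b<b_2$. A single batch raises $|A_k|$ by at most $\eta|D_k|=o(1)$. So $|A_k|\le\log\tau+1$ during the first $O(\sqrt\tau\log\tau)$ batches, and $|A_k|\le s_0+o(1)$ afterward.

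In a typical state, (7) and (1) bound the conditional interference by $|A_k|^2+\Delta+o(1)$. States that violate the bounds above have probability $O(\tau^{-3})$. They contribute $O(\tau^{-1/2})$, by Cauchy–Schwarz and Lemma 1. Thus $I_k\le\delta+s_0^2+o(1)$ for every $s_0$. ∎

*Proof of Theorem 1(a).* Let $\delta$ witness $\gamma\in\mathcal G(\theta)$, so that $\delta<1$, and fix $\varepsilon\in(0,1)$. By (5), there is an admissible unit vector $c$ with

$$c_k^2\ge(1-\varepsilon)\frac{2\gamma_k}{(1-\delta)\phi_k(\delta)}\qquad(k\in\mathcal S).$$

Choose $W$ with $\omega^2/W\ge1-\varepsilon$, and choose $L\ge1/\varepsilon$. Proposition 1 gives (4) up to $O(\varepsilon)$ in rate. Letting $\varepsilon\to0$ slowly enough along the sequence completes the proof. ∎

## 7 Comparison with Arbitrary Policies

Suppose that a sequence of policies satisfies (4). Jensen's inequality gives $R_k\le2\log(1+\sqrt{\rho_k}\,\overline{\mathbb E}|w^{\mathsf H}h_k|)$, so

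$$\overline{\mathbb E}|w^{\mathsf H}h_k|\ge(1-o(1))\sqrt{\gamma_k\tau}\qquad(k\in\mathcal S).\tag{12}$$

### 7.1 Linear Probing Systems

Identify $\mathbb C^n$ with $\mathbb R^{2n}$ through $\langle p,h\rangle=\operatorname{Re}(p^{\mathsf H}h)$. A *probe* $(p,s)$ of robot $k$, with $\|p\|\le1$ and precision $s\in(0,\infty]$, returns $\langle p,h_{k,t}\rangle$ plus independent $N(0,1/(2s))$ noise. In each slot, a *probing system* chooses $w_t$ and then makes a bounded number of adaptively chosen probes.

Given the observations and the system's own randomness, the channels are independent Gaussians $N(\hat h_k,\frac12\Sigma_k)$ with $0\preceq\Sigma_k\preceq I$. This holds because every probe multiplies the posterior by a Gaussian likelihood, however the probe was chosen. Call $v=\langle p,\Sigma_kp\rangle$ the *variance* of the probe. The Kalman update is

$$g=\frac{\Sigma_kp}{\sqrt{v+1/s}},\qquad\hat h_k\leftarrow\hat h_k+\frac{g\nu}{\sqrt2},\qquad\Sigma_k\leftarrow\Sigma_k-gg^{\mathsf T},\tag{13}$$

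where $\nu$ is conditionally $N(0,1)$ and $g=0$ if $v=0$. We have $\|g\|^2\le1$, and $\|g\|^2\le sv/(1+sv)$ for finite $s$. Between slots, $\hat h_k\leftarrow a\hat h_k$ and $\Sigma_k\leftarrow a^2\Sigma_k+I/\tau$.

We allow the horizon to be cut into intervals whose lengths $F$ satisfy $F/\tau\to\infty$ uniformly, with a separate system on each. Every system starts from posteriors of the above form with $\mathbb E\|\hat h_k\|^2\le\tau$. The average $\overline{\mathbb E}$ takes each slot from its own system. By (13), $\mathbb E\|\hat h_k\|^2=O(\tau)$ at all times, and telescoping gives

$$X_k:=\frac{\overline{\mathbb E}\|\hat h_k\|^2}\tau\le\frac12\,\overline{\mathbb E}\sum_{\text{probes of }k}\|g\|^2+o(1).\tag{14}$$

The *complex-sample system* starts from the prior and probes each robot $k$ with $(w_t,\rho_k)$ and $(\mathrm iw_t,\rho_k)$. This amounts to observing $Y_{k,t}$, so it can run every RSS policy. Its matrices $\Sigma_k$ commute with multiplication by $\mathrm i$, and the two probes of a robot have equal variance. It satisfies $\mathbb E\|\hat h_k\|^2\le\tau$. In particular, every policy has

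$$\mathbb E|w_t^{\mathsf H}h_{k,t}|^2\le\tau+1.\tag{15}$$

### 7.2 The Shared Power Budget

**Lemma 5.** *Let $k,l\in\mathcal S$, and let $Q$ be a deterministic orthogonal map of $\mathbb R^{2n}$.*

*(i) $\overline{\mathbb E}\sum_{\text{probes of }k}\langle g,Q\hat h_l\rangle^2=O(1)$, with $\hat h_l$ taken either just before the probe or at the start of the slot.*

*(ii) If $k\ne l$, then $\overline{\mathbb E}|\langle\hat h_k,Q\hat h_l\rangle|=o(\tau)$.*

*(iii) In the complex-sample system with real weights, $\overline{\mathbb E}\,\big|\sum_{i=1}^n\hat h_{k,i}^2\big|=o(\tau)$, where $\hat h_{k,i}\in\mathbb C$.*

*Proof.* (i) Consider the nonnegative potential $Z=\langle Q\hat h_l,\Sigma_kQ\hat h_l\rangle$. The covariance update in a probe of $k$ lowers $Z$ by exactly $\langle g,Q\hat h_l\rangle^2$. The mean update in a probe of $l$ raises its expectation by at most $1/2$. If $k=l$, apply the two updates in this order, noting that the first does not depend on $\nu$.

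Passing to the next slot raises $Z$ by at most $\|\hat h_l\|^2/\tau$, which has mean $O(1)$. Initially $\mathbb EZ\le\tau$, so the expected total of the covariance decrements over $F$ slots is $O(F)$. The two versions of $\hat h_l$ differ by $O(1)$ in mean square.

(ii) Each probe changes $P=\langle\hat h_k,Q\hat h_l\rangle$ by a conditionally centered increment. By (i), applied with $Q$ and $Q^{-1}$, the variances of these increments sum to $O(F)$. Between slots, $P$ is multiplied by $a^2$. Thus $P_t=a^{2(t-1)}P_1+\tilde P_t$, where $\mathbb E|P_1|\le\tau$ and $\sum_t\mathbb E\tilde P_t^2=O(\tau F)$. The average of $\mathbb E|P_t|$ is therefore $O(\tau^2/F+\sqrt\tau)=o(\tau)$.

(iii) Here $\Sigma_k$ acts on real and imaginary parts through the same real matrix. The two probes together add $g\nu'$ to $\hat h_k$, where $g\in\mathbb R^n$ and $\nu'\sim\mathcal{CN}(0,1)$. The sum changes by $2\nu'\sum_ig_i\hat h_{k,i}+\nu'^2\|g\|^2$. This increment is centered, and by (i) its average variance is $O(1)$. Conclude as in (ii). ∎

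Call a probe of a served robot *regular* if it is made in every slot, with a fixed finite precision, along a unit-modulus complex multiple of $w_t$.

**Lemma 6.** *Suppose that a probing system satisfies (12). For every regular probe, with variances $v_t$, and all fixed $\lambda_l\ge0$,*

$$\overline{\mathbb E}v+\sum_{l\in\mathcal S}\big(2\lambda_l\sqrt{\gamma_l}-\kappa\lambda_l^2X_l\big)\le1+o(1),\tag{16}$$

*with $\kappa=1$. In the complex-sample system with real weights, (16) holds with $\kappa=1/2$.*

*Proof.* Let the probe be $(p,s)$, and let $\Sigma_k$ be the matrix just before it. Take the estimates $\hat h_l$ at the start of the slot. Choose $|\alpha_l|=1$ with $\langle p,\alpha_l\hat h_l\rangle=|w^{\mathsf H}\hat h_l|$, and put $f=\tau^{-1/2}\sum_l\lambda_l\alpha_l\hat h_l$. Since $(I-\Sigma_k)^2\preceq I-\Sigma_k$,

$$0\le\|(I-\Sigma_k)p-f\|^2\le1-v-2\langle p,f\rangle+2\langle\Sigma_kp,f\rangle+\|f\|^2 .$$

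We average the last three terms.

- The conditional variance of $w^{\mathsf H}h_l$ is at most one, so (12) gives $\overline{\mathbb E}\langle p,f\rangle\ge\sum_l\lambda_l\sqrt{\gamma_l}-o(1)$.
- We have $\Sigma_kp=g\sqrt{v+1/s}$. Lemma 5(i), with $Q$ equal to multiplication by $1$ and by $\mathrm i$, gives $\overline{\mathbb E}|\langle\Sigma_kp,f\rangle|=O(\tau^{-1/2})$.
- Lemma 5(ii) gives $\overline{\mathbb E}\|f\|^2=\sum_l\lambda_l^2X_l+o(1)$.

This proves (16) with $\kappa=1$.

In the real case it suffices to take $p=w$. Replace $f$ by its entrywise real part, which leaves $\langle p,f\rangle$ unchanged. Conjugation is an orthogonal map, so the error terms are controlled as before. Finally,

$$\|\operatorname{Re}(\alpha_l\hat h_l)\|^2=\tfrac12\|\hat h_l\|^2+\tfrac12\operatorname{Re}\Big(\alpha_l^2\sum_i\hat h_{l,i}^2\Big),$$

and Lemma 5(iii) gives $\kappa=1/2$. ∎

We use Lemma 6 as follows. Pass to a subsequence along which the largest $\overline{\mathbb E}v$ among the regular probes converges to some $\delta\in[0,1]$. Then, for a constant $C>0$,

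$$\kappa X_l\le\tfrac C2\phi_l(\delta)+o(1)\ \text{ for all }l\in\mathcal S\quad\Longrightarrow\quad\delta>0\ \text{ and }\ \gamma/C\in\mathcal G(\delta).\tag{17}$$

Indeed, $\delta=0$ would contradict (16) for large $\lambda_l$. For $\delta>0$, take $\lambda_l=2\sqrt{\gamma_l}/(C\phi_l(\delta))$.

### 7.3 The Interference Constraint

*Proof of Theorem 1(b), and of (d) with $C=2$.* Run the policy in the complex-sample system. By (14) and the concavity of $\phi_l$, we have $X_l\le\phi_l(\delta)+o(1)$. Thus (17) applies with $C=1$ for one-bit weights and with $C=2$ for ideal weights. It remains to show that $\delta\le\theta$.

For the robot in (A), put $v_{0,t}=\langle w_t,\Sigma_{0,t}w_t\rangle$. This is the conditional variance of $w_t^{\mathsf H}h_{0,t}$, so

$$\overline{\mathbb E}v_0\le I_0\le\theta+o(1).\tag{18}$$

The covariance update in (13) is increasing in $\Sigma_k$ and decreasing in $s$, because

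$$\langle f,(\Sigma_k-gg^{\mathsf T})f\rangle=\min_{\lambda\in\mathbb R}\big\{\langle f-\lambda p,\Sigma_k(f-\lambda p)\rangle+\lambda^2/s\big\}.$$

Since $\rho_0\le\rho_k$, induction gives $\Sigma_{k,t}\preceq\Sigma_{0,t}$ for every served robot. Every regular probe therefore has variance at most $v_{0,t}$, and (18) gives $\delta\le\theta$. Part (a) supplies the reverse inclusion in (b). ∎

### 7.4 Simulating RSS with One Real Probe

For ideal weights, we recover the factor two by using the absence of phase feedback.

**Lemma 7.** *Let RSS policies satisfy (4). There are probing systems, on intervals covering the horizon, with the following properties.*

*(i) Up to the end of its interval, each system's law of channels and weights is within $o(1)$ of the true law in total variation, uniformly over intervals.*

*(ii) Each served robot $k$ receives one regular probe of precision $\rho_k$. It receives two further probes in an expected fraction $o(1)$ of the slots, and no others.*

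*Proof.* Cut the horizon into intervals with $F/\tau\to\infty$ and $F=O(\tau^2)$. For each interval, run the true policy until the interval starts, and give the simulator all complex samples so far. This supplies the required initial posteriors. From then on, protected robots are treated as in the complex-sample system, and the reports of served robots are simulated.

*Comparing densities.* For a served robot $k$, choose a unit-modulus multiple $p$ of $w_t$ with $p^{\mathsf H}\hat h_k\ge0$. Write

$$\mu=\sqrt{\rho_k}\,p^{\mathsf H}\hat h_k,\qquad\zeta=\sqrt{\rho_k}\,p^{\mathsf H}(h_k-\hat h_k),\qquad r=|\mu+\zeta| .$$

Let $\tilde y$ be $\sqrt{\rho_k}$ times the result of the probe $(p,\rho_k)$. Given the channels and the past, $\tilde y$ and a true report have the respective densities

$$\tilde f_\zeta(y)=\pi^{-1/2}e^{-(y-\mu-\operatorname{Re}\zeta)^2},\qquad f_\zeta(y)=2y\,e^{-y^2-r^2}\,\mathcal I_0(2yr)\,\mathbf 1\{y>0\}.$$

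Here $\mathcal I_0$ is the modified Bessel function, and $\mathcal I_0(u)=e^u(2\pi u)^{-1/2}(1+O(1/u))$ as $u\to\infty$.

Suppose that $\mu\ge\tau^{1/4}$ and that $|\zeta|$ and $|y-\mu|$ are at most $\log\tau$. Then $r=\mu+\operatorname{Re}\zeta+O(\tau^{-1/4}\log^2\tau)$, and hence

$$f_\zeta(y)/\tilde f_\zeta(y)=1+O(\tau^{-1/4}\log^3\tau)\ge1-\tau^{-1/5}\tag{19}$$

for large $\tau$.

*The simulator.* Accept $\tilde y$ as the report if $\mu\ge\tau^{1/4}$, if $|\tilde y-\mu|\le\log\tau$, and if an independent coin with success probability $1-\tau^{-1/5}$ succeeds. Let $q_\zeta$ be the sub-probability density of accepted values. By (19), $q_\zeta\le f_\zeta$ whenever $|\zeta|\le\log\tau$.

On rejection, learn $\zeta$ exactly with two noiseless probes. If $|\zeta|\le\log\tau$, draw the report from the density proportional to $f_\zeta-q_\zeta$. Otherwise draw it from $f_\zeta$. The simulator uses only probe results and independent randomness, so it is a probing system.

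*Property (i).* When $|\zeta|\le\log\tau$, the simulated report has conditional density exactly $f_\zeta$, independently across robots. Consider the modified experiment that gives the policy a fresh sample from $f_\zeta$ whenever $|\zeta|>\log\tau$. Its channels, weights and reports have exactly the true law. It agrees with the simulator until the first such event.

Given the simulator's past, $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ are centered Gaussians with variance at most $\rho_k/2$. The probability of any disagreement is therefore at most $O(\tau^2)e^{-\Omega(\log^2\tau)}=o(1)$.

*Property (ii).* Let $\pi_k$ be the time-averaged probability, in the true system, that $|w^{\mathsf H}h_k|\le\tau^{1/3}$. On this event the rate is at most $\frac23\log\tau+O(1)$. Elsewhere, use $\log(1+u)\le\log\tau+(1+u)/\tau$ together with (15). This gives

$$R_k\le(1-\pi_k/3)\log\tau+O(1),$$

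so (4) forces $\pi_k=O(1/\log\tau)$. By (i) and the tail bound on $\zeta$, the simulator has $\mu<\tau^{1/4}$ in an expected fraction $o(1)$ of the slots. The other two causes of rejection have probability $o(1)$ in each slot. ∎

*Proof of Theorem 1(c).* By Lemma 7(i), (15) and Cauchy–Schwarz, the simulator also satisfies (12). By Lemma 7(ii) and (14), it has $X_l\le\frac12\phi_l(\delta)+o(1)$. Hence (17), with $\kappa=C=1$, gives $\gamma\in\mathcal G(1)$.

Put $\Lambda=2\sum_k\gamma_k/\rho_k$. The inequality in (5) reads $\delta+\Lambda/\delta+2\sum_k\gamma_k\le1$, and its left side is smallest at $\delta=\sqrt\Lambda$. It therefore has a solution exactly when $\sum_k\gamma_k+\sqrt\Lambda\le1/2$, and in that case $\sqrt\Lambda<1/2$ is a solution. So $\mathcal G(\theta)$ equals the set in (c) for every $\theta\ge1/2$. Part (a) completes the proof. ∎

*Completion of the proof of Theorem 1(d).* At the end of every slot, let the simulator also apply the regular probes $(w_t,\rho_0)$ and $(\mathrm iw_t,\rho_0)$ to each served robot. The coupling and the rejection estimate in Lemma 7 are unaffected, and so is (12).

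As in Sec. 7.3, we now have $\Sigma_{k,t}\preceq\Sigma_{0,t}$, so every regular probe has variance at most $v_{0,t}$. The quantity $v_{0,t}\in[0,1]$ is a function of $w_1,\dots,w_t$. Hence Lemma 7(i) transfers (18) to the simulator, and $\delta\le\theta$. By (14),

$$X_l\le\tfrac12\phi_l(\delta)+\rho_0\delta+o(1)\le\tfrac12\phi_l(\delta)\big(1+2\rho_0(\theta+1/\rho_{\min})\big)+o(1).$$

Applying (17) gives the second value of $C$. ∎

## 8 Conclusions and Future Work

For large surfaces in slow Gauss–Markov Rayleigh fading, one power budget governs exploration, interference and the beams of all served robots. FLICKER attains the resulting region with one-bit elements. It is optimal among one-bit policies under (A), and among all RSS policies with ideal hardware when $\theta\ge1/2$.

For $\theta<1/2$, the exact region remains open for ideal hardware, and also for one-bit hardware when (A) fails. The results are asymptotic, give no finite-size error bound, and have not been tested on hardware. Unequal or unknown speeds, correlated elements, other Doppler spectra and multiple surfaces are natural next cases.
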